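# A Short Convergence Proof for the Asymmetric Projection Algorithm in Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng proved that the asymmetric projection algorithm converges for a solvable variational inequality in $\Re^n$ under a co-coercivity condition. He deduced that, for a suitable choice of its matrix, it converges for every solvable monotone affine variational inequality. We give a short, self-contained proof of both results, under his hypotheses. It rests on one observation: each half of an iteration either leaves the difference of two points unchanged or makes it strictly shorter. The proof uses no operator splitting theory, no estimate of the progress per iteration and no summation, and in the affine case it bypasses co-coercivity altogether. It also covers some nonlinear problems for which Tseng's condition fails. It relies on finite dimension and gives no rate of convergence.

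KEY WORDS: variational inequality, projection algorithm, strictly nonexpansive mapping, matrix splitting, linear complementarity.

## 1. Introduction

Given a nonempty closed convex set $X\subseteq\Re^n$ and a function $f:X\to\Re^n$, the variational inequality problem is the following:

$$\text{Find } x^*\in X \text{ such that}\quad \langle f(x^*),z-x^*\rangle\ge 0,\quad \forall\, z\in X. \qquad \mathrm{VI}(X,f)$$

Convex programs, saddle point problems and complementarity problems can be put in this form (see [FaP03], [KiS80]). One assumption is in force throughout:

**Assumption A:** VI(X,f) has at least one solution.

Fix an $n\times n$ positive definite matrix $D$, not necessarily symmetric. We study the following method of [Tse90]:

**Asymmetric Projection (AP) Algorithm**

Iter. 0 Pick $x^0\in X$.

Iter. r+1 Set $x^{r+1}=T(x^r)$, where $T(x)$ is the point of $X$ for which

$$\langle D(T(x)-x)+f(x),\,z-T(x)\rangle\ge 0,\qquad \forall\, z\in X. \tag{1.1}$$

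[That there is exactly one such point is classical [KiS80]. For any $t>0$, (1.1) says that $T(x)$ is a fixed point of the map that sends $u$ to the orthogonal projection of $u-t(D(u-x)+f(x))$ onto $X$. This map is a contraction for small $t$, because $\|v-tDv\|^2=\|v\|^2-2t\langle Dv,v\rangle+t^2\|Dv\|^2$.] By uniqueness, the fixed points of $T$ are precisely the solutions of VI(X,f).

The main theorem of [Tse90] has two parts. First, the iterates converge to a solution if a certain transform of $f$ is co-coercive with modulus greater than 1/2 [Tse90, Prop. 2]. This includes a contraction condition of Pang and Chan [PaC82]. Second, if $f$ is affine and monotone, then $D$ can be chosen so that the iterates converge, and it can be chosen triangular [Tse90, Props. 4 and 5]. Tseng's proof changes variables, splits off the skew part of $D$, and appeals to Gabay's theorem on forward-backward splitting [Gab83]. That theorem carries the actual convergence argument.

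Other proofs have since become available. Gabay's theorem is now usually derived from the theory of averaged operators [BaC17]. Marcotte and Wu [MaW95] analyzed projection methods directly, including the affine AP algorithm. Latafat and Patrinos [LaP17, Theorem 3.1] and Giselsson [Gis21] gave direct proofs for more general schemes. The proofs in [BaC17], [LaP17] and [Gis21] yield Tseng's theorem in the following steps:

(i) Show that the squared distance to a solution drops by a fixed multiple of the squared step. This takes either Young's inequality with a tuned weight or the composition rule for averaged operators.

(ii) Sum these estimates to show that the steps tend to zero.

(iii) Deduce that limit points are solutions, and then that there is only one limit point.

(iv) In the affine case, verify co-coercivity.

There is a shortcut when $f(x)=Qx+q$ and $D-Q$ is symmetric positive definite, since (1.1) is then a proximal point step (cf. [HeY12], [LuY23]). It does not give the whole theorem, which allows $D-Q$ to be indefinite and $f$ to be nonlinear.

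Our aim is to prove the whole theorem without steps (i), (ii) and (iv), and with (iii) reduced to a comparison of two limit points. Estimates are replaced by the transitive relation "equal to, or strictly shorter than". What remains is to expand two squares, locate the eigenvalues of one matrix, and extract one subsequence. The example in §3 shows that (i) has really been removed: our argument applies to a problem for which (i) is false. The price is that we obtain neither the Hilbert space results nor the rates of the works above. [Our comparison is with the three proofs just outlined. We have not made a line-by-line comparison with [MaW95].]

The tools are old, and we claim only their arrangement into a proof of Tseng's theorem. The two halves of the iteration are Tseng's forward and backward steps, written in the original variables. Maps satisfying (2.3) below are called strictly nonexpansive [Ceg12]. They are a qualitative form of the strongly nonexpansive maps of Bruck and Reich [BrR77], which are also closed under composition and which are applied to splitting methods in [LMV22]. The limit point argument is that of Edelstein [Ede62], in the form used for paracontractions in [EKN92]. The eigenvalue argument in §4 is familiar from splittings of semi-definite linear systems [Kel65].

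Section 2 contains the convergence argument. Sections 3 and 4 check its hypothesis in the nonlinear and affine cases, respectively. Section 5 recovers Tseng's decomposition and matrix splitting methods.

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the associated vector and matrix norms, and $\bar M=(M+M^T)/2$ for any square matrix $M$. Positive (semi-)definite matrices need not be symmetric. We work with the inner product and norm

$$(u,v)=\langle \bar Du,v\rangle,\qquad |v|=(v,v)^{1/2}=\langle Dv,v\rangle^{1/2}.$$

A function $h$ is co-coercive with modulus $\sigma$ if $\langle h(x)-h(y),x-y\rangle\ge\sigma\|h(x)-h(y)\|^2$ for all $x,y$ in its domain.

## 2. A Convergence Criterion

For vectors $w$ and $v$, write

$$w\preceq v\qquad\text{if}\qquad w=v\ \text{ or }\ |w|<|v|.$$

This relation is transitive, and it implies $|w|\le|v|$. Define

$$g(x)=\bar D^{-1}(Dx-f(x)),\qquad x\in X, \tag{2.1}$$

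so that (1.1) becomes

$$\langle DT(x),\,z-T(x)\rangle\ge (g(x),\,z-T(x)),\qquad\forall\, z\in X. \tag{2.2}$$

Thus an iteration passes first from $x$ to $g(x)$, and then from $g(x)$ to $T(x)$. The second half needs no hypothesis on $f$:

**Proposition 1** For all $x,y\in X$, we have $T(x)-T(y)\preceq g(x)-g(y)$.

**Proof:** Let $w=T(x)-T(y)$ and $p=g(x)-g(y)$. Take $z=T(y)$ in (2.2), and add the same inequality with $x$ and $y$ interchanged. The result is $(p,w)\ge\langle Dw,w\rangle=(w,w)$. Hence

$$|p|^2=|w|^2+2(p-w,w)+|p-w|^2\ \ge\ |w|^2+|p-w|^2,$$

so either $w=p$ or $|w|<|p|$. Q.E.D.

Convergence follows as soon as the first half has the same property:

**Proposition 2** Suppose that

$$g(x)-g(y)\preceq x-y,\qquad\forall\, x,y\in X. \tag{2.3}$$

Then, for every $x^0\in X$, the AP iterates converge to a solution of VI(X,f).

**Proof:** By Proposition 1 and transitivity, $T(x)-T(y)\preceq x-y$ for all $x,y\in X$. So $T$ is continuous, and the distance from $x^r$ to any solution is nonincreasing in $r$.

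Fix a solution $x^*$ and let $\rho=\lim_r|x^r-x^*|$. The bounded sequence $\{x^r\}$ has a limit point $a\in X$, and by continuity $T(a)$ is a limit point too. Therefore

$$|T(a)-x^*|=\rho=|a-x^*|.$$

Since $T(a)-x^*\preceq a-x^*$, this forces $T(a)=a$. Then $a$ is a solution, so $|x^r-a|$ is nonincreasing. It tends to zero along a subsequence, and hence $x^r\to a$. Q.E.D.

## 3. Relation to Co-coercivity

Tseng states his conditions in terms of $Y=\bar D^{1/2}X$ and

$$L=\bar D^{-1/2}(D-\bar D)\bar D^{-1/2},\qquad \tilde f(y)=\bar D^{-1/2}f(\bar D^{-1/2}y),\quad y\in Y.$$

We need these only to read his hypotheses. By (2.1),

$$(\tilde f-L)(\bar D^{1/2}x)=\bar D^{1/2}(x-g(x)),\qquad\forall\, x\in X. \tag{3.1}$$

Part (a) below is the convergence theorem [Tse90, Prop. 2]. Part (b) is the contraction condition treated in [Tse90, Prop. 3].

**Proposition 3** The AP iterates converge to a solution of VI(X,f), for every $x^0\in X$, under either of the following conditions:

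(a) $\tilde f-L$ is co-coercive with modulus $\sigma>1/2$.

(b) $\tilde f-\bar D^{-1/2}D\bar D^{-1/2}$ is Lipschitz continuous on $Y$ with modulus $\beta<1$.

**Proof:** Let $x,y\in X$, $v=x-y$ and $p=g(x)-g(y)$. By (3.1), condition (a) says that $(v-p,v)\ge\sigma|v-p|^2$. Then

$$|p|^2=|v|^2-2(v-p,v)+|v-p|^2\ \le\ |v|^2-(2\sigma-1)|v-p|^2.$$

Since $\bar D^{-1/2}D\bar D^{-1/2}=I+L$, condition (b) says that $|p|\le\beta|v|$. In both cases $p\preceq v$, and Proposition 2 applies. Q.E.D.

This completes the proof of the first part of Tseng's theorem.

[Tseng's proposition also identifies the iteration as forward-backward splitting, a fact we have not used. With $y^r=\bar D^{1/2}x^r$ and $N_Y$ the normal cone operator of $Y$, (2.2) and (3.1) read $y^r-(\tilde f-L)(y^r)\in(I+L+N_Y)(y^{r+1})$. The operator $L+N_Y$ is monotone because $L$ is skew. It is maximal because $I+L+N_Y$ is onto, by the contraction argument of §1.]

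Condition (2.3) is strictly weaker than (a), as the following shows.

**Example** Let $X=\Re$, $D=1$ and $f(x)=x+\sin x$, so that $T(x)=g(x)=-\sin x$. Then (2.3) holds and $x^r\to0$. But $f'(0)=2$, so (a) fails.

Now start at $x^0=1$ and put $t_r=|x^r|\in(0,1]$. Since $t_{r+1}\ge t_r(1-t_r^2/6)$ and $t_r\to0$, we must have $\sum_r t_r^2=\infty$. The iterates alternate in sign, so $\sum_r|x^{r+1}-x^r|^2=\infty$ as well. Hence no estimate of the type (i) in §1 holds for this problem.

## 4. Application to Monotone Affine Problems

From now on let $f(x)=Qx+q$, where $Q$ is positive semi-definite.

**Proposition 4** Let $D$ be any matrix for which $D-Q$ is symmetric and $2D-Q$ is positive definite. Then $D$ is positive definite and, for every $x^0\in X$, the AP iterates converge to a solution of VI(X,f).

**Proof:** The first claim follows from $2D=(2D-Q)+Q$. By (2.1), $g(x)-g(y)=B(x-y)$, where $B=\bar D^{-1}(D-Q)$. The form $(Bu,v)=\langle(D-Q)u,v\rangle$ is symmetric, so $B$ has a basis of eigenvectors that is orthonormal for $(\cdot,\cdot)$. If $Be=\lambda e$ and $|e|=1$, then

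$$\lambda=\langle(D-Q)e,e\rangle=1-\langle Qe,e\rangle=\langle(2D-Q)e,e\rangle-1,$$

so $-1<\lambda\le1$. In this basis, $B$ therefore either preserves a coordinate or strictly reduces its absolute value. Hence $Bv\preceq v$ for all $v$, and Proposition 2 applies. Q.E.D.

These are exactly the hypotheses of [Tse90, Prop. 4]. There $D$ is positive definite, $D-Q$ is symmetric, and $\|I+H\|<2$, where $H=\bar D^{-1/2}(Q-D)\bar D^{-1/2}$. When $D-Q$ is symmetric, $D$ and $Q$ have the same skew part, so $I+H=\bar D^{-1/2}\bar Q\bar D^{-1/2}$. This matrix is symmetric positive semi-definite. Its norm is thus below 2 if and only if $2\bar D-\bar Q$ is positive definite.

It remains to choose $D$.

**Proposition 5** Let $F$ be any matrix for which $Q+F$ is symmetric, and let $D=\gamma I-F$, where $\gamma$ exceeds the largest eigenvalue of $\bar F+\bar Q/2$. Then, for every $x^0\in X$, the AP iterates converge to a solution of VI(X,f).

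**Proof:** The matrix $D-Q=\gamma I-(Q+F)$ is symmetric, and $2D-Q=2(\gamma I-F-Q/2)$ is positive definite. Apply Proposition 4. Q.E.D.

Such an $F$ always exists. For instance, take the strictly lower triangular matrix with

$$F_{ij}=Q_{ji}-Q_{ij},\qquad j<i. \tag{4.1}$$

Any $\gamma>\|F\|+\|Q\|/2$ will do. This proves the second part of Tseng's theorem.

[The same proof works for $D=\gamma M-F$, with $M$ symmetric positive definite, once $\gamma M-F-Q/2$ is positive definite. Also, [Tse90, Prop. 5] asserts that $\|I+H\|<2$ for $D=\gamma I-F$ and large $\gamma$ even when $Q+F$ is not symmetric. This follows from $I+H=\bar D^{-1/2}(Q+F-\bar F)\bar D^{-1/2}$, which gives $\|I+H\|\le\|Q+F-\bar F\|/(\gamma-\|\bar F\|)$ for $\gamma>\|\bar F\|$.]

## 5. Decomposition and Matrix Splitting Methods

The methods of [Tse90, §§5–6] come from particular choices of $F$ in Proposition 5. We record the two principal ones. Assumption A remains in force.

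**Application 1** (Generalized Linear/Quadratic Programming)

Let $X=V\times W$, with $V$ and $W$ closed and convex, and let

$$Q=\begin{bmatrix}G_1&A\\-A^T&G_2\end{bmatrix},\qquad q=\begin{bmatrix}-b\\c\end{bmatrix},\qquad F=\begin{bmatrix}0&0\\2A^T&0\end{bmatrix},$$

where $G_1$ and $G_2$ are symmetric positive semi-definite. Then $Q+F$ is symmetric. Writing $x=(y,z)$, and $P_V$, $P_W$ for the orthogonal projections, (1.1) becomes

$$\begin{aligned}
y^{r+1}&=P_V\big[\,y^r-(G_1y^r+Az^r-b)/\gamma\,\big],\\
z^{r+1}&=P_W\big[\,z^r-(G_2z^r+c-A^T(2y^{r+1}-y^r))/\gamma\,\big].
\end{aligned}$$

We have $\langle(F+Q/2)x,x\rangle=2\langle A^Ty,z\rangle+\langle G_1y,y\rangle/2+\langle G_2z,z\rangle/2$. By Proposition 5, the iterates therefore converge to a solution whenever

$$\gamma>\|A\|+\max\{\|G_1\|,\|G_2\|\}/2.$$

This contains [Tse90, Prop. 7]. Step size conditions of this type are familiar from primal-dual splitting [Con13].

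**Application 2** (Linear Complementarity)

Let $X$ be the non-negative orthant and let $F$ be given by (4.1). Then (1.1) is the sweep

$$x_i^{r+1}=\max\Big\{0,\ x_i^r-\Big((Qx^r+q)_i-\sum_{j<i}F_{ij}(x_j^{r+1}-x_j^r)\Big)\Big/\gamma\Big\},\qquad i=1,\dots,n.$$

For $\gamma$ as in Proposition 5, it converges to a solution of any solvable linear complementarity problem whose matrix $Q$ is positive semi-definite, symmetric or not.

**References**

[BaC17] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

[BrR77] Bruck, R. E. and Reich, S., "Nonexpansive Projections and Resolvents of Accretive Operators in Banach Spaces," *Houston J. Math.*, 3 (1977), 459-470.

[Ceg12] Cegielski, A., *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Lecture Notes in Mathematics 2057, Springer (2012).

[Con13] Condat, L., "A Primal-Dual Splitting Method for Convex Optimization Involving Lipschitzian, Proximable and Linear Composite Terms," *J. Optim. Theory & Appl.*, 158 (2013), 460-479.

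[Ede62] Edelstein, M., "On Fixed and Periodic Points under Contractive Mappings," *J. London Math. Soc.*, 37 (1962), 74-79.

[EKN92] Elsner, L., Koltracht, I. and Neumann, M., "Convergence of Sequential and Asynchronous Nonlinear Paracontractions," *Numer. Math.*, 62 (1992), 305-319.

[FaP03] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer (2003).

[Gab83] Gabay, D., "Applications of the Method of Multipliers to Variational Inequalities," in *Augmented Lagrangian Methods* (M. Fortin and R. Glowinski, eds.), North-Holland (1983).

[Gis21] Giselsson, P., "Nonlinear Forward-Backward Splitting with Projection Correction," *SIAM J. Optim.*, 31 (2021); arXiv:1908.07449.

[HeY12] He, B. and Yuan, X., "Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective," *SIAM J. Imaging Sci.*, 5 (2012), 119-149.

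[Kel65] Keller, H. B., "On the Solution of Singular and Semidefinite Linear Systems by Iteration," *SIAM J. Num. Anal.*, 2 (1965), 281-290.

[KiS80] Kinderlehrer, D. and Stampacchia, G., *An Introduction to Variational Inequalities and Their Applications*, Academic Press (1980).

[LaP17] Latafat, P. and Patrinos, P., "Asymmetric Forward-Backward-Adjoint Splitting for Solving Monotone Inclusions Involving Three Operators," *Comput. Optim. & Appl.*, 68 (2017); arXiv:1602.08729.

[LMV22] Liu, L., Moursi, W. M. and Vanderwerff, J., "Strongly Nonexpansive Mappings Revisited: Uniform Monotonicity and Operator Splitting," arXiv:2205.09040 (2022).

[LuY23] Lu, H. and Yang, J., "On a Unified and Simplified Proof for the Ergodic Convergence Rates of PPM, PDHG and ADMM," arXiv:2305.02165 (2023).

[MaW95] Marcotte, P. and Wu, J. H., "On the Convergence of Projection Methods: Application to the Decomposition of Affine Variational Inequalities," *J. Optim. Theory & Appl.*, 85 (1995), 347-362.

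[PaC82] Pang, J.-S. and Chan, D., "Iterative Methods for Variational and Complementarity Problems," *Math. Prog.*, 24 (1982), 284-313.

[Tse90] Tseng, P., "Further Applications of a Splitting Algorithm to Decomposition in Variational Inequalities and Convex Programming," *Math. Prog.*, 48 (1990), 249-263. Numbering here follows Report LIDS-P-1866, M.I.T. (1989).
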